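# A Short Proof of the Structural Characterization of Polynomial Time Query Learnability

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Watanabe and Gavaldà proved that $\mathrm{P}^{\mathrm{NP}_1^{()}}$-machines can simulate polynomial time query learners for circuits, and that learners using subset and superset queries can simulate these machines on repetitive targets. They deduced two implications between the learnability of circuits and the complexity of finding circuits for sets in P/poly. We give a short, self-contained proof of all four statements. Both simulations come from one lemma about a single kind of question, which we call a test. The passage from a separate machine for each set in P/poly to one learner for all targets comes from Baire's category theorem, applied to the sets that obey one fixed size bound.

## 1. Introduction

In query learning [1], a learner must describe an unknown set after questioning a teacher who knows it. In representation finding, a machine must describe an initial segment of its own oracle. The tasks differ in two ways. A teacher answers questions about whole sets, whereas an oracle answers questions about single strings. Also, one learner must handle every target, whereas a representation finder may be designed for one particular oracle.

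Watanabe and Gavaldà [8] showed how to overcome both differences. Their machines, of type $\mathrm{P}^{\mathrm{NP}_1^{()}}$, run in polynomial time and consult a nondeterministic acceptor that reads one oracle bit on each path. Write *CIR* for the class of circuit representations, $R_{cir}^{\mathrm{rep}}$ for those denoting sets of the form $L\cup L\#L\cup\cdots$, and FIND-REP($A$) for the representation finding problem of $A$. Precise definitions are in Section 2.

**Main Theorem** ([8], Theorems 3.3(2) and 4.6, Corollaries 3.5(4) and 4.8). Let $\alpha$ be any query-answer type, for instance (Mem;Sub[min],Sup[min]).

(1) For every representation class, $\mathrm{P}^{\mathrm{NP}_1^{()}}$ is an upper bound of the power of $\alpha$-learning systems.

(2) $\mathrm{P}^{\mathrm{NP}_1^{()}}$ is a lower bound of the power of (Sub,Sup;)-learning systems for *CIR* on $R_{cir}^{\mathrm{rep}}$.

(3) If FIND-REP($A$) is not $\mathrm{P}^{\mathrm{NP}_1^{()}}$-solvable for some $A\in\mathrm{P/poly}$, then *CIR* is not $\alpha$-learnable.

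(4) If $R_{cir}^{\mathrm{rep}}$ is not (Sub,Sup;)-learnable, then FIND-REP($B$) is not $\mathrm{P}^{\mathrm{NP}_1^{()}}$-solvable for some $B\in\mathrm{P/poly}$.

We simplify the proof in two places.

The main change concerns (4). The proof in [8] builds a hard set by stages and must then show that this set still has small representations. For that purpose it patches machines on short strings, separates the stages by doubly exponential gaps, and bounds a recurrence for the size of an iterated union. We fix the size bound first. The sets obeying it form a compact space, and each machine is correct on a closed part of that space. By Baire's theorem, one machine is correct on a whole neighborhood, and every target can be padded into that neighborhood. No patching, gaps, or recurrence remain. The case of Baire's theorem that we need has a three-sentence proof, which we include.

The second change concerns (1) and (2). We express teacher queries and machine queries alike as *tests*, which ask for a string $z$ such that $z$ and its membership bit satisfy a given condition. This removes the two intermediate machine types used in [8], their separate simulation lemmas, and the theorem recombining them. One prefix search serves both directions.

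Several ingredients come from [8]: the encoding of a computation path by two words of the target, the division of a query according to its answer bit, the search for counterexamples, and the prefix $0^k\#$. Our use of Baire's theorem takes the place of the "Fact" inside their Theorem 4.7. Viewing finite extension arguments in terms of category is an old idea; see Mehlhorn [6] and Blum and Impagliazzo [2].

Among later works, Bshouty et al. [3] learn circuits with subset and superset queries in randomized expected polynomial time. They use these queries to simulate an NP oracle, which is the target-independent case of our Lemma 3.1(2). Köbler and Lindner [5] learn circuits deterministically with equivalence queries and a $\Sigma_2^{\mathrm P}$ oracle, and [4] gives a recent account of the complexity of finding circuits. These results use randomness or stronger oracles, and we do not rely on them. The proof in [8] is the only earlier proof of the Main Theorem that we know.

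## 2. Preliminaries

Let $\Sigma=\{0,1,\#\}$, and order strings by length and then alphabetically. For $X\subseteq\Sigma^*$, write $X(z)$ for the membership bit of $z$, and $X^{\le m}$ for the members of length at most $m$. Polynomial bounds are taken to be nondecreasing. The definitions below follow [7, 8].

### 2.1. Polynomial Time Query Learning

A *representation class* $C=(R,\Phi)$ assigns a set $\Phi(r)\subseteq\Sigma^*$ to each $r\in R$. Both "$r\in R$" and "$z\in\Phi(r)$" must be decidable in polynomial time. We call $r$ an *$m$-representation* of $X$ if $\Phi(r)^{\le m}=X^{\le m}$.

The classes *DFA*, *NFA*, and *CFG* use finite automata and context-free grammars. The class *CIR* uses regular expressions whose constants may be circuits. Given a polynomial time predicate and $0^\ell$, we can write down in polynomial time a *CIR* representation of the strings in $\Sigma^{\le\ell}$ that satisfy it: take the union of one circuit for each length.

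For $L\subseteq\{0,1\}^*$, let $Rep(L)=L\cup L\#L\cup\cdots$. Thus a string is in $Rep(L)$ exactly when each of its $\#$-separated blocks is in $L$. Such sets are *repetitive*, and $R_{cir}^{\mathrm{rep}}$ consists of the *CIR* representations that denote them.

A *learner* is deterministic, receives $n$ and $m$, and runs in time polynomial in $n+m$. It asks a teacher about a target $X=\Phi(r)$. The possible queries are those of [1], listed in Table 1, where any set $H$ in a query is presented by a representation in $R$. For a polynomial $b$, a *$b$-bounded teacher* answers with all sets restricted to strings of length at most $b(n+m)$. It may answer longer membership queries arbitrarily.

A *query-answer type* $\alpha$ says which queries are allowed, and whether a negative answer comes alone, with a counterexample, or with the least counterexample. The type (Sub,Sup;) allows only subset and superset queries with yes/no answers. The type (Mem;Sub[min],Sup[min]) adds membership queries and least counterexamples.

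A learner and a bound, $(S,b)$, *succeed* on $(r,n,m)$ if $S$ outputs an $m$-representation of $\Phi(r)$ with every $b$-bounded teacher. A set $Q\subseteq R$ is *$\alpha$-learnable* if some pair $(S,b)$ of type $\alpha$ succeeds whenever $r\in Q$ and $n\ge|r|$. When $Q=R$, we say that $C$ is $\alpha$-learnable.

### 2.2. Machine Types

An $\mathrm{NP}_1^{()}$-machine is given by a polynomial $g$, a polynomial time function $f$, and a polynomial time predicate $E$. With oracle $X$, it accepts $x$ if and only if

$$\exists w\in\{0,1\}^{g(|x|)}\quad E\bigl(x,\,w,\,X(f(x,w))\bigr).\tag{$*$}$$

A $\mathrm{P}^{\mathrm{NP}_1^{()}}$-machine is a deterministic polynomial time *base machine* that queries a fixed $\mathrm{NP}_1^{()}$-machine. Time bounds hold for all oracles, so the output on a given input depends on only finitely many oracle bits.

This type is closed under polynomial time processing of inputs and outputs. It is also closed under *substitution*, which replaces each oracle query by another query or by a constant answer, computed in polynomial time from the query and the input. Indeed, the base machine can pass its input along with each question, and the replacement can then be built into $f$ and $E$.

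A machine $M$ *succeeds* on $(r,n,m)$ if $M^{\Phi(r)}(0^n,0^m)$ is an $m$-representation of $\Phi(r)$. It is a *uniform finder* for $C$ if it succeeds whenever $r\in R$ and $n\ge|r|$.

**Definition 2.1.** Let $\mathcal M$ be a machine type.

(1) $\mathcal M$ is an *upper bound* of the power of $\alpha$-learning systems for $C$ if, for each pair $(S,b)$ of type $\alpha$, some $\mathcal M$-machine succeeds on every triple on which $(S,b)$ does.

(2) $\mathcal M$ is a *lower bound* of their power on $Q\subseteq R$ if, for each $\mathcal M$-machine $M$, some pair $(S,b)$ of type $\alpha$ succeeds on every triple with $r\in Q$ on which $M$ does.

### 2.3. Representation Finding Problem

A set $A$ is in $\mathrm{P/poly}[C]$ if it has $m$-representations of length polynomial in $m$. In particular, $\mathrm{P/poly}[CIR]=\mathrm{P/poly}$. A machine $M$ *solves* FIND-REP($A$) if $M^A(0^m)$ is an $m$-representation of $A$ for every $m$.

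Let $\mathrm{size}(Y)$ be the least $|r|$ with $\Phi(r)=Y$, or $\infty$ if there is no such $r$. We use three properties of a representation class.

(C1) $\mathrm{size}(\Phi(r)^{\le m})$ is polynomially bounded in $|r|+m$.

(C2) $\mathrm{size}(\emptyset)<\infty$, and one polynomial $p$ has the following property. For each finite $F$ with $\mathrm{size}(F)<\infty$, all sufficiently large $k$ satisfy
$$\mathrm{size}\bigl(F\cup 0^k\#\Phi(r)^{\le j}\bigr)\le p(k)\qquad\text{whenever } |r|\le k \text{ and } j\le k.$$

(C3) Given $0^k$, $0^m$, and a $(k+1+m)$-representation of $F\cup0^k\#Y$, where $F\subseteq\Sigma^{\le k}$, one can compute an $m$-representation of $Y$ in polynomial time.

All three hold for *DFA*, *NFA*, *CFG*, and *CIR*. In each class, truncating to a given length, prefixing a word, and forming one union increase size polynomially. This gives (C1). It also bounds the size in (C2) by $q(\mathrm{size}(F)+3k)$ for a fixed polynomial $q$, so $p(k)=q(4k)$ works once $k\ge\mathrm{size}(F)$. For (C3), take the left quotient by the word $0^k\#$. This is standard for automata and grammars. For *CIR*, given $r'$, represent the predicate "$0^k\#z\in\Phi(r')$" on $\Sigma^{\le m}$.

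## 3. The Upper Bound and Its Application

We begin with the notion on which both simulations rest. Fix a set $X$ and a bound $\ell$. A *test* is a predicate $G(z,a)$ on $\Sigma^{\le\ell}\times\{0,1\}$, presented by a Boolean circuit. A *witness* for $G$ is a string $z\in\Sigma^{\le\ell}$ such that $G(z,X(z))$ holds. To *perform* the test is to decide whether it has a witness. We describe tests by polynomial time predicates, which can be converted to circuits in polynomial time.

**Lemma 3.1.**

(1) One $\mathrm{NP}_1^{()}$-machine, with oracle $X$ and input $\langle0^\ell,G\rangle$, performs every test.

(2) A learner for *CIR* with target $X$ and $b(n+m)=\ell$ can perform a test using one subset and one superset yes/no-query.

(3) The least witness, if there is one, can be found in polynomial time by performing tests with the same bound $\ell$.

**Proof.** (1) Guess $z$, read $X(z)$, and evaluate $G$.

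(2) Put $G_a=\{z\in\Sigma^{\le\ell}:G(z,a)\}$. There is no witness exactly when
$$G_0\ \subseteq\ X^{\le\ell}\ \subseteq\ \Sigma^{\le\ell}-G_1 .$$
The learner writes down representations of the two outer sets and asks about the two inclusions.

(3) Add to $G$ the condition "$|z|=j$ and $z$ begins with $u$". With $u$ empty, find the least $j$ that admits a witness. Then extend $u$ repeatedly by the least symbol that still admits one. □

Every query to a teacher is a test, as Table 1 shows.

| query | question | $G(z,a)$ |
|---|---|---|
| membership | $v\in X$? | $z=v$ and $a=1$ |
| equivalence | $H=X$? | $H(z)\ne a$ |
| subset | $H\subseteq X$? | $z\in H$ and $a=0$ |
| superset | $H\supseteq X$? | $z\notin H$ and $a=1$ |
| disjointness | $H\cap X=\emptyset$? | $z\in H$ and $a=1$ |
| exhaustiveness | $H\cup X=\Sigma^*$? | $z\notin H$ and $a=0$ |

Table 1: Queries as Tests

**Theorem 3.2.** For every $C$ and $\alpha$, $\mathrm{P}^{\mathrm{NP}_1^{()}}$ is an upper bound of the power of $\alpha$-learning systems for $C$.

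**Proof.** Given $(S,b)$, run $S$ and treat each query as in Table 1, with $\ell=b(n+m)$. Answer a membership query positively exactly when its test has a witness. For the other queries, the witnesses are precisely the counterexamples within the length bound. Hence Lemma 3.1(1) and (3) let a $\mathrm{P}^{\mathrm{NP}_1^{()}}$-machine supply the answers of a $b$-bounded teacher. □

**Corollary 3.3.** If $C$ satisfies (C1) and is $\alpha$-learnable, then FIND-REP($A$) is $\mathrm{P}^{\mathrm{NP}_1^{()}}$-solvable for every $A\in\mathrm{P/poly}[C]$.

**Proof.** Theorem 3.2 gives a uniform finder $M$. By (C1), some polynomial $q$ satisfies $\mathrm{size}(A^{\le m})\le q(m)$ for all $m$. On input $0^m$, run $M(0^{q(m)},0^m)$ with oracle $A^{\le m}$, which is obtained from $A$ by substitution. □

This proves parts (1) and (3) of the Main Theorem.

## 4. The Lower Bound and Its Application

The question $(*)$ need not be a test, because the string $f(x,w)$ need not reveal $w$. On a repetitive target, the encoding of [8] attaches $w$ to a string without changing its membership bit.

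**Theorem 4.1.** $\mathrm{P}^{\mathrm{NP}_1^{()}}$ is a lower bound of the power of (Sub,Sup;)-learning systems for *CIR* on $R_{cir}^{\mathrm{rep}}$.

**Proof.** Let $M$ be a $\mathrm{P}^{\mathrm{NP}_1^{()}}$-machine whose acceptor is given by $g,f,E$. Choose a polynomial $q\ge1$ such that $q(n+m)$ bounds $|w|$ and $|f(x,w)|$ in every question $(*)$ asked on input $(0^n,0^m)$. Put $b(s)=(s+2)q(s)$ and $\ell=b(n+m)$, so that $\ell\ge m$. By Lemma 3.1(2) and (3), the learner can perform tests and find their witnesses.

Let the target be $X=Rep(L)$. The witnesses of the test "$z\in\{0,1\}^{\le m}$ and $a=1$" are the members of $L^{\le m}$. The learner looks for one witness $y_0$, and then, adding the condition $z\ne y_0$, for another witness $y_1$. If either search fails, it knows $L^{\le m}$. It then outputs $\emptyset$ or $y_0(\#y_0)^*$ accordingly, and this is an $m$-representation of $X$.

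Otherwise, for $w=w_1\cdots w_h\in\{0,1\}^h$, put $e(w)=y_{w_1}\#\cdots y_{w_h}\#$. Since $y_0,y_1\in L$,
$$X(e(w)v)=X(v)\qquad\text{for all }v\in\Sigma^*.$$
Therefore $(*)$ holds if and only if the following test has a witness:
$$z=e(w)f(x,w)\ \text{ and }\ E(x,w,a),\quad\text{for some }w\in\{0,1\}^{g(|x|)}.$$
This predicate is computable in polynomial time, because the only candidate for $w$ can be read from the first $g(|x|)$ blocks of $z$. All strings $e(w)f(x,w)$ are within the bound, since their length is at most $(m+2)q(n+m)\le\ell$. So the learner can run the base machine of $M$, answer each of its questions, and return its output. □

It remains to obtain a uniform finder from separate machines for separate sets. Give $2^{\Sigma^*}$ the product topology, in which it is compact. A family of sets is closed if it is defined by conditions that each involve only finitely many membership bits. For a closed family $K$, a *neighborhood in $K$* is a family $\{B\in K:B^{\le l}=A^{\le l}\}$ with $A\in K$ and $l\ge0$.

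**Lemma 4.2** (Baire). If a nonempty closed family $K$ is the union of closed families $K_1,K_2,\ldots$, then some $K_i$ contains a neighborhood in $K$.

**Proof.** Otherwise, for each $i$, every neighborhood has a point outside $K_i$, and so contains a neighborhood disjoint from the closed family $K_i$. Choose neighborhoods $N_1\supseteq N_2\supseteq\cdots$ with $N_i\cap K_i=\emptyset$. By compactness they have a common point, which lies in $K$ but in no $K_i$. □

**Theorem 4.3.** Let $C$ satisfy (C2) and (C3). If FIND-REP($B$) is $\mathrm{P}^{\mathrm{NP}_1^{()}}$-solvable for every $B\in\mathrm{P/poly}[C]$, then $C$ has a uniform finder of type $\mathrm{P}^{\mathrm{NP}_1^{()}}$.

**Proof.** Take $p$ from (C2), enlarged so that $p(0)\ge\mathrm{size}(\emptyset)$. Let
$$K=\{B\subseteq\Sigma^*:\ \mathrm{size}(B^{\le t})\le p(t)\text{ for all }t\ge0\}.$$
Then $K$ is closed, and $\emptyset\in K\subseteq\mathrm{P/poly}[C]$. For each $\mathrm{P}^{\mathrm{NP}_1^{()}}$-machine $M$, let $K_M$ consist of those $B\in K$ for which $M$ solves FIND-REP($B$). This family is closed too, since for each $t$ the correctness of $M^B(0^t)$ depends on finitely many bits of $B$.

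By hypothesis, the countably many families $K_M$ cover $K$. Lemma 4.2 gives a machine $M$, a set $A\in K$, and a length $l$ such that $M$ solves FIND-REP($B$) for every $B\in K$ with $B^{\le l}=A^{\le l}$. Put $F=A^{\le l}$, and fix $c\ge l$ such that the bound in (C2) holds for $F$ and all $k\ge c$.

Given $r\in R$, $n\ge|r|$, and $m\ge0$, put
$$k=c+n+m,\qquad B=F\cup0^k\#\Phi(r)^{\le m}.$$
We check that $B\in K$.

- If $t\le k$, then $B^{\le t}=A^{\le\min(t,l)}$, whose size is at most $p(t)$.
- If $t>k$, then $B^{\le t}=F\cup0^k\#\Phi(r)^{\le j}$ with $j=\min(m,t-k-1)$. By (C2), its size is at most $p(k)\le p(t)$.

Also $B^{\le l}=A^{\le l}$, so $M$ solves FIND-REP($B$).

The uniform finder has $F$ and $c$ built in. On input $(0^n,0^m)$ with oracle $\Phi(r)$, it runs $M^B(0^{k+1+m})$ by substitution: a query $0^k\#z$ with $|z|\le m$ becomes the query $z$, and any other query is answered from the finite table $F$. By (C3), it converts the result into an $m$-representation of $\Phi(r)$. □

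Part (4) of the Main Theorem is the contrapositive of the next statement.

**Corollary 4.4.** If FIND-REP($B$) is $\mathrm{P}^{\mathrm{NP}_1^{()}}$-solvable for every $B\in\mathrm{P/poly}$, then $R_{cir}^{\mathrm{rep}}$ is (Sub,Sup;)-learnable.

**Remark.** Like Theorem 4.1, this holds for every stronger query-answer type, since a learner can ignore counterexamples.

**Proof.** Theorem 4.3 gives a uniform finder for *CIR*, and Theorem 4.1 turns it into a learner for $R_{cir}^{\mathrm{rep}}$. □

## 5. Concluding Remarks

The same proofs give the general transfer theorems of [8], namely their Theorems 3.4 and 4.7.

First consider other machine types. Corollary 3.3 and Theorem 4.3 use only that the machines are countably many, that each output depends on finitely many oracle bits, and that the closure properties of Section 2.2 hold. This covers every type in [8] with a polynomial time deterministic base machine. (For the one-sided types we allow a path to receive a constant answer, as the arguments in [8] also require.) Thus Corollary 3.3 holds for any such type that is an upper bound. Likewise, if such a type is a lower bound of the power of $\alpha$-learning systems on all of $R$, and it solves FIND-REP($B$) for every $B\in\mathrm{P/poly}[C]$, then $C$ is $\alpha$-learnable.

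Next consider other representation classes. The remark to Theorem 3.4 of [8] assumes exactly the consequence of (C1) that we used. The remark to their Theorem 4.7 assumes three conditions (a)–(c), and its proof also takes $\emptyset$ to be representable. Condition (c) gives (C3). In their notation, (a) and (b) bound the size in (C2) by $\mathrm{size}(F)\,2^{d_{\mathrm a}l}+p_{\mathrm a}(p_{\mathrm b}(3k))$ when $F\subseteq\Sigma^{\le l}$ and $k\ge l$. The first term does not depend on $k$, so (C2) holds with $p(k)=k+p_{\mathrm a}(p_{\mathrm b}(3k))$.

We have not revisited the separate results of [8] on learners that use superset queries without subset queries, or the reverse. Finally, repetitiveness enters our proof only in Theorem 4.1, while the finder of Theorem 4.3 handles all circuits. We do not know whether Corollary 4.4 holds with all of *CIR* in place of $R_{cir}^{\mathrm{rep}}$.

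## References

[1] D. Angluin, Queries and concept learning, Machine Learning 2 (1988), 319–342.

[2] M. Blum and R. Impagliazzo, Generic oracles and oracle classes, in "Proc. 28th Sympos. on Foundations of Computer Science", IEEE (1987), 118–126.

[3] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon, Oracles and queries that are sufficient for exact learning, J. Comput. Syst. Sci. 52 (1996), 421–433.

[4] E. Hirsch and I. Volkovich, The ultimate Karp–Lipton collapse, arXiv:2611.16096 (2026).

[5] J. Köbler and W. Lindner, Oracles in $\Sigma_2^p$ are sufficient for exact learning, in "Proc. 8th Workshop on Algorithmic Learning Theory", Springer-Verlag (1997).

[6] K. Mehlhorn, On the size of sets of computable functions, in "Proc. 14th Sympos. on Switching and Automata Theory", IEEE (1973), 190–196.

[7] O. Watanabe, A framework for polynomial-time query learnability, Math. Systems Theory 27 (1994), 211–229.

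[8] O. Watanabe and R. Gavaldà, Structural analysis of polynomial-time query learnability, Math. Systems Theory 27 (1994), 231–256.
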